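# ExtraFW without an Active Constraint: The Exact Rate and a One-Line Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

ExtraFW, introduced by Li, Wang, Giannakis and Zhao, is a parameter-free Frank Wolfe (FW) variant with a prediction-correction update. Its $\mathcal O(1/k^2)$ rate on an $\ell_2$ ball requires a nonzero gradient at the solution, and its guarantee is $\mathcal O(1/k)$ otherwise. This work determines the rate when that requirement is dropped. For every smooth convex function on every strongly convex set, unmodified ExtraFW converges at rate $\mathcal O(k^{-3/2})$. The exponent is exact: for every large horizon we construct a matching instance on the Euclidean ball. When the constraint is active, the same analysis reduces the constant in the $\mathcal O(1/k^2)$ rate from the square of a condition number to nearly its cube root. Finally, the loss relative to Nesterov's rate is caused entirely by non-monotonicity. With one sign test per iteration and step size $3/(k+4)$, the rate becomes $\mathcal O(1/k^2)$ wherever the solution lies, still without function values or problem parameters.

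## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal X} f(x),\tag{1}$$
where $f$ is smooth and convex, and $\mathcal X\subset\mathbb R^d$ is compact and convex. Let $x^*$ be a minimizer. The FW algorithm [5, 10] accesses $\mathcal X$ through a linear minimization oracle (LMO) and has error $\mathcal O(1/k)$ after $k$ iterations.

ExtraFW [13] averages past gradients and calls the LMO twice per iteration. Li et al. prove that on an $\ell_2$ ball of diameter $D$ its error is $\mathcal O\big(\frac{LD^2}{k}\wedge\frac{LD^2T}{k^2}\big)$, provided that the constraint is active, meaning $\|\nabla f(x^*)\|_2\ge G>0$. Their constant $T$ grows as $(LD/G)^2$ when $G\to0$. They motivate the assumption by observing that, without it, the two LMO outputs can lie at opposite ends of $\mathcal X$. We ask how much this disagreement actually costs. The answer is a factor $\sqrt k$, whereas the existing analysis charges a factor $k$. Earlier results on curved sets fall into two groups.

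*Faster rates from assumptions on the objective.* On strongly convex sets, FW converges linearly if the gradient is bounded away from zero [11]. It converges at rate $\mathcal O(1/k^2)$ if $f$ is strongly convex [6], and this is tight [8]. Counterparts for predetermined step sizes appear in [12, 21, 22], and they also need a gradient bound or a growth condition. For strongly convex $f$, the optimal rate among all LMO methods is now known to be $k^{-4}$ [7, 18]. It is attained by computing approximate projections in an inner loop.

*Merely convex objectives.* Wang and Abernethy [20], building on [1], obtain $\mathcal O(1/k^2)$ by regularizing with the squared gauge of $\mathcal X$. Their method needs a center for the gauge and a step size tuned to the problem constants. Pokutta [17] proves that FW is $o(1/k)$ on each fixed instance over a uniformly convex set, with no uniform rate. An optimistic FW variant related to ExtraFW is studied in [14].

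The contributions of this work are the following.

- ExtraFW, with its original step sizes, has rate $\mathcal O(k^{-3/2})$ on every strongly convex set, in any norm, with no assumption on $x^*$ (Theorem 1).
- The exponent $3/2$ cannot be improved, even on the Euclidean ball (Theorem 3). On the same class, FW with step size $2/(k+2)$ has exponent $1$ (Proposition 1).
- For an active constraint, let $\kappa$ be of order $LD/G$. The constant $T$ improves from $\mathcal O(\kappa^2)$ to $\mathcal O((\kappa\ln\kappa)^{1/3})$ for large $\kappa$ (Theorem 2), and it must be $\Omega(\kappa^{1/4})$.
- A sign test gives the rate $\mathcal O(1/k^2)$ on the whole class at no extra oracle cost (Theorem 4).

**Notation.** $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$. We write $a\wedge b=\min\{a,b\}$, $[a]_+=\max\{a,0\}$ and $h_k=f(x_k)-f(x^*)$. The FW gap of a vector $P$ at $u\in\mathcal X$ is
$$\Delta(P,u)=\langle P,u\rangle-\min_{v\in\mathcal X}\langle P,v\rangle\ge0 .$$
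The notation $\mathcal O(\cdot)$ hides numerical constants only, except in the informal rates above.

## 2 Preliminaries

The following assumptions hold throughout.

**Assumption 1.** (Smoothness.) $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y\in\mathcal X$.

**Assumption 2.** (Convexity.) $f$ is convex on $\mathcal X$.

**Assumption 3.** (Strongly convex set.) $\mathcal X$ is compact. For all $x,y\in\mathcal X$ and $\theta\in[0,1]$, it contains the ball with center $\theta x+(1-\theta)y$ and radius $\theta(1-\theta)\|x-y\|^2/(2\rho)$.

For $1<p\le2$, the $\ell_p$ and Schatten-$p$ balls of radius $R$ satisfy Assumption 3 with $\rho=R/(p-1)$ [6]. If $v$ minimizes $\langle P,\cdot\rangle$ over $\mathcal X$, letting $\theta\to0$ gives the standard inequality
$$\Delta(P,u)\ge\frac{\|P\|_*}{2\rho}\|u-v\|^2\qquad\forall u\in\mathcal X.\tag{2}$$
Since also $\Delta(P,u)\le\|P\|_*\|u-v\|$, we get $\Delta(P,u)\le2\rho\|P\|_*$. Hence $\mathcal X$ has diameter at most $2\rho$.

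**ExtraFW recap.** The method is listed in Alg. 1. On the zero vector, the LMO may return any point of $\mathcal X$.

> **Algorithm 1** ExtraFW [13]
>
> Initialize $x_0\in\mathcal X$, $v_0=x_0$, $g_0=0$. For $k=0,1,\dots$:
>
> 1. $y_k=(1-\delta_k)x_k+\delta_kv_k$
> 2. $\hat g_{k+1}=(1-\delta_k)g_k+\delta_k\nabla f(y_k)$ and $\hat v_{k+1}\in\arg\min_{v\in\mathcal X}\langle\hat g_{k+1},v\rangle$
> 3. $x_{k+1}=(1-\delta_k)x_k+\delta_k\hat v_{k+1}$
> 4. $g_{k+1}=(1-\delta_k)g_k+\delta_k\nabla f(x_{k+1})$ and $v_{k+1}\in\arg\min_{v\in\mathcal X}\langle g_{k+1},v\rangle$

We call the iteration that produces $x_k$ *step $k$*. Define weights by $A_0=a_0=1$ and
$$A_k=\frac{A_{k-1}}{1-\delta_{k-1}},\qquad a_k=A_k-A_{k-1}=\delta_{k-1}A_k,\qquad\beta_k=\delta_{k-1}a_k .$$
With $P_k=A_kg_k$ and $\hat P_k=A_k\hat g_k$, step $k$ reads
$$\begin{aligned}A_ky_{k-1}&=A_{k-1}x_{k-1}+a_kv_{k-1},&\hat P_k&=P_{k-1}+a_k\nabla f(y_{k-1}),\\A_kx_k&=A_{k-1}x_{k-1}+a_k\hat v_k,&P_k&=P_{k-1}+a_k\nabla f(x_k).\end{aligned}\tag{3}$$
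Except in Section 3.3 and Appendix C, we use the step size $\delta_k=2/(k+3)$ of [13]. Then $a_k=k+1$, $A_k=(k+1)(k+2)/2$ and $\beta_k\le2$.

## 3 ExtraFW on Strongly Convex Sets

This section gives the upper bound, the matching lower bound, and the repair. Proofs are in the appendix.

### 3.1 Convergence of ExtraFW

Alg. 1 commutes with rescaling $f$ and $\mathcal X$, so the lemmas are stated for $L=\rho=1$. Define the energy
$$H_k(u)=A_k\big(f(x_k)-f(u)\big)+\Delta(P_k,u),\qquad H_k=H_k(x^*).$$
Note that $H_0=h_0$ and $A_kh_k\le H_k$.

The first lemma refines the estimate sequence argument of [13], which can also be read as an anytime online-to-batch conversion [4]. As in [9], the curvature of $\mathcal X$ acts as a regularizer of strength $\|P_k\|_*$.

**Lemma 1.** *Let $\varepsilon_k=[\Delta(P_k,\hat v_k)-\Delta(P_{k-1},\hat v_k)]_+$. For any step sizes in $(0,1)$ and any $u\in\mathcal X$, we have $H_k(u)\le H_{k-1}(u)+\varepsilon_k$. Moreover:*

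*(a) $\varepsilon_k\le\Delta(P_k,\hat v_k)\le4\beta_k$;*

*(b) $\varepsilon_k=0$ unless $\|P_{k-1}\|_*\wedge\|P_k\|_*\le2\beta_k$;*

*(c) $\varepsilon_k\,a_k\|\nabla f(x_k)\|_*\le10\beta_k^2$.*

Call an index $k$ **low** if $\|P_k\|_*\le4$. The index $0$ is low, and the energy can increase only next to a low index. An active constraint eventually excludes low indices. Without it they may recur forever, so we must control their total effect.

The tool is the increment of $\langle P_k,x_k-u\rangle$, an analogue of the virial identity in mechanics. As in last-iterate analyses of subgradient methods [19], $u$ will often be another iterate.

**Lemma 2.** *(a) If $s$ is the last low index with $s\le k$, then $\Delta(P_k,x_k)\le A_s(h_s-h_k)+16$.*

*(b) If $s\le t$ are low and $u\in\mathcal X$, then*
$$\sum_{k=s+1}^ta_k\Big[f(x_k)-f(u)-\frac{\Delta(P_{k-1},x_{k-1})}{A_k}\Big]\le4\big(\|x_s-u\|+\|x_t-u\|\big).$$

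Thus two low indices cannot be far apart unless $f$ drops substantially between them. The next lemma makes this quantitative. At energy $\Gamma$, each further unit of energy costs a weighted path length of order $\Gamma$.

**Lemma 3.** *Let $\Lambda_N=\sum_{k=1}^Na_k\|x_k-x_{k-1}\|+a_N\|x_N-x^*\|$. There is a numerical constant $C$ such that, whenever $H_N=\max_{k\le N}H_k$,*
$$H_N\le\max\big\{2h_0,\;C,\;C\sqrt{\Lambda_N}\big\}.$$

Since $\Lambda_N=\mathcal O(N+1)$, the main upper bound follows.

**Theorem 1.** *Under Assumptions 1–3, ExtraFW with $\delta_k=\frac2{k+3}$ satisfies*
$$f(x_k)-f(x^*)\le\frac{4h_0}{k^2}+\mathcal O\Big(\frac{L\rho^2}{k^{3/2}}\Big)\qquad\forall k\ge1 .$$

An active constraint keeps the points $\hat v_k$ close to $x^*$ on average, which shortens the path.

**Theorem 2.** *Suppose in addition that $\|\nabla f(x^*)\|_*\ge G>0$, and let $\kappa=L\rho/G$. Then for all $k\ge1$,*
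$$f(x_k)-f(x^*)\le\frac{4h_0+L\rho^2T}{k^2},\qquad T=\mathcal O\Big(1+\big(\kappa\ln(2+\kappa)\big)^{1/3}\Big).$$

### 3.2 The Exponent Is Exact

**Theorem 3.** *There are numerical constants $c>0$ and $N_0$ with the following property. For all $L,\rho>0$ and $N\ge N_0$, there are an $L$-smooth convex $f:\mathbb R^d\to\mathbb R$ with $d=\mathcal O(\sqrt N)$, and a point $x_0$ in $\mathcal X=\{\|x\|_2\le\rho\}$ with $h_0\le L\rho^2$, such that ExtraFW with $\delta_k=\frac2{k+3}$ has*
$$f(x_N)-f(x^*)\ge c\,\frac{L\rho^2}{N^{3/2}} .$$
*The LMO is never called on the zero vector during these $N$ steps, and $\|\nabla f(x^*)\|_2=\Theta(L\rho/N^2)$.*

In the hard instance, one coordinate oscillates across a V-shaped valley. Whenever it is about to turn around, $P_k$ is small, and a mild obstacle deflects the prediction into a new coordinate. This stalls the oscillation for a few steps while its gradients keep accumulating in $P_k$, so the next swing is wider. After order $\sqrt N$ swings, the error is of order $N^{-3/2}$.

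The instance has $\kappa=\Theta(N^2)$. Hence any bound of the form in Theorem 2 needs $T=\Omega(\kappa^{1/4})$. For comparison, FW gains nothing from the curvature of the ball in the worst case.

**Proposition 1.** *For every $N\ge1$, there are an $L$-smooth convex function and a starting point on the unit disc for which FW with $\delta_k=\frac2{k+2}$ has $f(x_N)-f(x^*)\ge L/(7N)$.*

### 3.3 Acceleration by a Sign Test

The hard instance relies on the iterates climbing the far side of the valley. Alg. 2 forbids this. Rejecting a step while retaining its information follows monotone FISTA [2], and the test resembles the gradient restart criterion of [16].

> **Algorithm 2** Monotone ExtraFW
>
> Run Alg. 1 with lines 3 and 4 replaced by:
>
> 3. $\tilde x_{k+1}=(1-\delta_k)x_k+\delta_k\hat v_{k+1}$
> 4. $g_{k+1}=(1-\delta_k)g_k+\delta_k\nabla f(\tilde x_{k+1})$ and $v_{k+1}\in\arg\min_{v\in\mathcal X}\langle g_{k+1},v\rangle$
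> 5. $x_{k+1}=\tilde x_{k+1}$ if $\langle\nabla f(\tilde x_{k+1}),\tilde x_{k+1}-x_k\rangle\le0$, and $x_{k+1}=x_k$ otherwise

**Theorem 4.** *Under Assumptions 1–3, Alg. 2 with $\delta_k=\frac3{k+4}$ satisfies*
$$f(x_k)-f(x^*)\le\frac{6h_0}{k^3}+\mathcal O\Big(\frac{L\rho^2}{k^2}\Big)\qquad\forall k\ge1 .$$

Alg. 2 still makes two gradient calls and two LMO calls per iteration. Unlike the gauge method [20], it needs no center, smoothness constant or curvature constant. It does not use the norm either, so the bound holds for all norms simultaneously. On high-dimensional Euclidean balls, the rate is optimal in the number of gradient calls [15].

## 4 Conclusions

For smooth convex minimization over strongly convex sets, the worst-case rate of ExtraFW is $\Theta(k^{-3/2})$, strictly between the rates of FW and of Nesterov's method. A sign test closes the remaining gap. Our lower bound concerns the returned iterate, and its instance depends on the horizon. We have not determined the rate of the best iterate, nor the exact exponent of $\kappa$ in $T$, which lies between $1/4$ and $1/3$.

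## References

[1] J. Abernethy, K. A. Lai, K. Y. Levy and J.-K. Wang. Faster rates for convex-concave games. *COLT*, 2018.

[2] A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.*, 2009.

[3] J. Bolte, C. W. Combettes and E. Pauwels. The iterates of the Frank–Wolfe algorithm may not converge. *Math. Oper. Res.*, 2024.

[4] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[5] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

[6] D. Garber and E. Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. *ICML*, 2015.

[7] B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

[8] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378.

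[9] R. Huang, T. Lattimore, A. György and C. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *JMLR*, 2017.

[10] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

[11] E. S. Levitin and B. T. Polyak. Constrained minimization methods. *USSR Comput. Math. Math. Phys.*, 1966.

[12] B. Li, M. Coutino, G. B. Giannakis and G. Leus. How does momentum help Frank Wolfe? arXiv:2006.11116.

[13] B. Li, L. Wang, G. B. Giannakis and Z. Zhao. Enhancing parameter-free Frank Wolfe with an extra subproblem. arXiv:2012.05284.

[14] D. Martínez-Rubio and S. Pokutta. Beyond short steps in Frank-Wolfe algorithms. arXiv:2501.18773.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*, 2015.

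[17] S. Pokutta. Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006.

[18] S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.

[19] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

[20] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.

[21] E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. arXiv:2205.12838.

[22] E. Wirth, J. Peña and S. Pokutta. Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096.

---

# Appendix

## A Proofs for Section 3.1

Here $L=\rho=1$, so $\mathcal X$ has diameter at most $2$.

### A.1 Proof of Lemma 1

Write $m(P)=\min_{v\in\mathcal X}\langle P,v\rangle$. By convexity at $x_k$ and (3),
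$$A_{k-1}\big(f(x_k)-f(x_{k-1})\big)+a_k\big(f(x_k)-f(u)\big)\le a_k\langle\nabla f(x_k),\hat v_k-u\rangle=\langle P_k-P_{k-1},\hat v_k-u\rangle .$$
Add $\Delta(P_k,u)-\Delta(P_{k-1},u)=\langle P_k-P_{k-1},u\rangle-m(P_k)+m(P_{k-1})$ to both sides. This gives
$$H_k(u)-H_{k-1}(u)\le\Delta(P_k,\hat v_k)-\Delta(P_{k-1},\hat v_k)\le\varepsilon_k .$$

Let $d_k=\|\hat v_k-v_{k-1}\|\le2$. Since $x_k-y_{k-1}=\delta_{k-1}(\hat v_k-v_{k-1})$, smoothness gives $\|P_k-\hat P_k\|_*\le\beta_kd_k$. As $\hat v_k$ minimizes $\langle\hat P_k,\cdot\rangle$,
$$\Delta(P_k,\hat v_k)\le\langle P_k-\hat P_k,\hat v_k-v_k\rangle\le\beta_kd_k\|\hat v_k-v_k\|\le2\beta_kd_k .\tag{4}$$
This proves (a). Combining (4) with (2) gives $\|P_k\|_*\|\hat v_k-v_k\|\le2\beta_kd_k$. Using (4) and (2) once more,
$$\|P_k\|_*\,\Delta(P_k,\hat v_k)\le2\beta_k^2d_k^2,\qquad\Delta(P_{k-1},\hat v_k)\ge\tfrac12\|P_{k-1}\|_*d_k^2 .\tag{5}$$
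If both norms exceed $2\beta_k$, the first gap is at most $\beta_kd_k^2$ and the second is at least $\beta_kd_k^2$. This proves (b).

Finally, (5) gives $\varepsilon_k\|P_k\|_*\le8\beta_k^2$. Also $\varepsilon_k\le[2\beta_kd_k-\frac12\|P_{k-1}\|_*d_k^2]_+$, and maximizing over $d_k$ gives $\varepsilon_k\|P_{k-1}\|_*\le2\beta_k^2$. Since $a_k\nabla f(x_k)=P_k-P_{k-1}$, (c) follows. ∎

### A.2 Proof of Lemma 2

(a) Among steps $s+1,\dots,k$, only the first can have a positive $\varepsilon$, and that value is at most $8$. Since $\Delta(P_s,x_k)\le8$,
$$\Delta(P_k,x_k)=H_k(x_k)\le H_s(x_k)+8\le A_s(h_s-h_k)+16 .$$

(b) Let $V_k=\langle P_k,x_k-u\rangle$. Then
$$\begin{aligned}V_k-V_{k-1}&=a_k\langle\nabla f(x_k),x_k-u\rangle+\delta_{k-1}\langle P_{k-1},\hat v_k-x_{k-1}\rangle\\&\ge a_k\big(f(x_k)-f(u)\big)-\delta_{k-1}\Delta(P_{k-1},x_{k-1}).\end{aligned}\tag{6}$$
Sum over $k$, and use $|V_k|\le4\|x_k-u\|$ at $k=s$ and $k=t$. ∎

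### A.3 Proof of Lemma 3

Write $\Gamma=H_N$ and $\Lambda=\Lambda_N$. We may assume $\Gamma>2h_0$, $\Gamma\ge10^4$ and $\Gamma^2\ge10^4\Lambda$. We show that $\Gamma^2=\mathcal O(\Lambda)$.

Put $\xi_k=x_k$ for $k\le N$ and $\xi_{N+1}=x^*$. Let $\Lambda(i,j)$ be the part of the sum $\Lambda$ contributed by the segments from $\xi_i$ to $\xi_j$. The weights are nondecreasing, so
$$a_s\|\xi_i-\xi_j\|\le\Lambda(i,j)\qquad\text{for }s\le i\le j,\ s\le N .$$
Also $\Lambda(i,j)\le4(j-i)$ for $j\le N$, because $a_k\|x_k-x_{k-1}\|\le2\beta_k$.

**Charging.** Let $k_0$ be the smallest index such that $H_k\ge0.995\Gamma$ on $[k_0,N]$. Then $k_0\ge1$ and $H_{k_0}\le0.995\Gamma+8$. Give each low $s\in[k_0,N]$ the charge $c_s=\varepsilon_s+\varepsilon_{s+1}\le16$. By Lemma 1,
$$\sum_sc_s\ge\Gamma-H_{k_0}\ge0.004\,\Gamma .\tag{7}$$
Each such $s$ has $A_sh_s\ge H_s-8\ge0.99\Gamma$.

Smoothness gives $a_s\|\nabla f(x_s)\|_*\le a_{s+1}\|\nabla f(x_{s+1})\|_*+4$. Lemma 1(c) therefore yields $c_sa_s\|\nabla f(x_s)\|_*\le112$. By convexity, $f(x_s)-f(\xi_j)\le\|\nabla f(x_s)\|_*\|x_s-\xi_j\|$. Since $A_s\le a_s^2$, we obtain for $j>s$
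$$f(x_s)-f(\xi_j)\ge\frac{\Gamma}{100A_s}\quad\Longrightarrow\quad c_s=\mathcal O\Big(\frac{\Lambda(s,j)}{\Gamma}\Big).\tag{8}$$

**Windows.** Let $s$ be the first low index in $[k_0,N]$, and put $\phi(x)=A_s(f(x)-f(x^*))/\Gamma$. Let $r\le N+1$ be the first index after $s$ with $\phi(\xi_r)\le2/3$. Let $t$ be the last low index in $[s,r)$. We claim that
$$\text{the total charge in }[s,t]\text{ is }\mathcal O\big(\Lambda(s,r)/\Gamma\big).\tag{9}$$
The next window starts at the first low index in $[r,N]$, and so on. The windows cover all charged indices and use disjoint parts of the path. Thus (7) and (9) give $\Gamma=\mathcal O(\Lambda/\Gamma)$, as required.

To prove (9), let $s'\le t'$ be low indices in $[s,t]$, and suppose that $\phi(x_k)\ge\lambda$ on $[s',t']$. Since $A_ih_i\le\Gamma$ for all $i\le N$, Lemma 2(a) gives
$$\Delta(P_k,x_k)\le\Gamma-A_sh_k+16\le(1.01-\lambda)\Gamma\qquad\text{on }[s',t'].$$
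Take any $u\in\mathcal X$ with $\mu:=2\lambda-1.01-\phi(u)>0$. Lemma 2(b) and $a_{s+1}/A_s=2/a_s$ give
$$\frac{2\mu\Gamma(t'-s')}{a_s}\le\mu\Gamma\,\frac{A_{t'}-A_{s'}}{A_s}\le4\big(\|x_{s'}-u\|+\|x_{t'}-u\|\big).\tag{10}$$

First apply (10) on $[s,t]$ with $\lambda=2/3$ and $u=x^*$, so that $\mu\ge0.32$. This yields
$$t-s\le13\Lambda/\Gamma,\qquad A_t/A_s\le1+50/\Gamma .\tag{11}$$
Consequently every low $s'\in[s,t]$ has $\phi(x_{s'})\ge0.98$. So (8) applies to $s'$ and any later $\xi_j$ with $\phi(\xi_j)\le0.97$. In particular, $c_t=\mathcal O(\Lambda(t,r)/\Gamma)$. For the charges in $[s,t)$ there are two cases.

*Case 1: $\phi(x_k)\ge0.9$ throughout $[s,t]$.* Apply (10) with $\lambda=0.9$ and $u=\xi_r$, so that $\mu\ge0.12$. Then $t-s=\mathcal O(\Lambda(s,r)/\Gamma)$. Each charge is at most $16$, and (9) follows.

*Case 2: $\phi(x_j)<0.9$ for some $j\in[s,t]$.* Let $s'<t'$ be consecutive low indices in $[s,t]$. Suppose that $\phi(x_k)\ge0.97$ on $[s',t']$. Then (10) with $u=x_j$ and $\mu\ge0.03$, followed by (11), gives
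$$0.06\,\Gamma\le8\Lambda(s,t)\le32(t-s)\le416\Lambda/\Gamma .$$
This contradicts $\Gamma^2\ge10^4\Lambda$. Hence $\phi$ falls below $0.97$ within $[s',t']$, and (8) gives $c_{s'}=\mathcal O(\Lambda(s',t')/\Gamma)$. Summing over consecutive pairs proves (9). ∎

### A.4 Proof of Theorems 1 and 2

Fix $k\ge1$. Let $N$ be the first maximizer of $H_0,\dots,H_k$, and put $\Gamma=H_N$. Then $h_k\le\Gamma/A_k\le2\Gamma/k^2$. Since $\Lambda_N\le6N+2$, Lemma 3 proves Theorem 1.

For Theorem 2 we may assume $\Gamma>\max\{2h_0,C,1\}$. Then $N\ge1$ and $\Gamma^2=\mathcal O(\Lambda_N)$. Put $\hat v_0=x_0$ and $b_i=\|\hat v_i-x^*\|$, so that $A_jx_j=\sum_{i\le j}a_i\hat v_i$. The point $x^*$ minimizes $\langle\nabla f(x^*),\cdot\rangle$ over $\mathcal X$. By (2) and convexity, for $j\le N$,
$$\frac1{2\kappa}\sum_{i=0}^ja_ib_i^2\le A_j\langle\nabla f(x^*),x_j-x^*\rangle\le\Gamma .\tag{12}$$

We have $a_j\|x_j-x_{j-1}\|\le2b_j+2\|x_{j-1}-x^*\|$ and $\|x_j-x^*\|\le A_j^{-1}\sum_{i\le j}a_ib_i$. Since $\sum_{j\ge i}A_j^{-1}=2/a_i$, these bounds give $\Lambda_N\le8\sum_{i\le N}b_i$. The Cauchy–Schwarz inequality and (12) then yield
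$$\Lambda_N=\mathcal O\big(\sqrt{\kappa\Gamma\ln(N+2)}\big).\tag{13}$$

It remains to bound $N$. As $H_N>H_{N-1}$, some $s\in\{N-1,N\}$ is low. Jensen's inequality and (12) give $a_j\|x_j-x^*\|\le2\sqrt{\kappa\Gamma}$. Therefore
$$\frac{s^2}{2\kappa}\le(A_s-1)\|\nabla f(x^*)\|_*\le\|P_s\|_*+\sum_{j=1}^sa_j\|x_j-x^*\|\le4+2s\sqrt{\kappa\Gamma}.$$
Thus $\ln(N+2)=\mathcal O(\ln(2+\kappa\Gamma))$, and (13) gives $\Gamma^3=\mathcal O(\kappa\ln(2+\kappa\Gamma))$. This first bounds $\Gamma$ by a polynomial in $2+\kappa$. Substituting that bound into the logarithm completes the proof. ∎

## B Proofs for Section 3.2

We prescribe the run first and fit a convex function to it afterwards, as is also done for the FW counterexamples in [3]. By rescaling, it suffices to work on the unit ball and to obtain error $\Omega(N^{-1/2})$ with $L=\Theta(N)$.

### B.1 Setup

Let $u,w,e_0,e_1,p_1,e_2,p_2,\dots$ be orthonormal. We choose an integer $n$ and numbers $B,K,N$ in this order, each sufficiently large given the previous ones. In the end $n,B,K$ are numerical constants. Until they are fixed, $\mathcal O(\cdot)$ is independent of all four, while $\mathcal O_B(\cdot)$ may depend on $n$ and $B$. A term $o(1)$ can be made arbitrarily small, given $n$, by these choices.

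Put $\tau=1/(2N)$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(r)=1\wedge([r]_+/\tau)$. The objective will be
$$f(x)=f_0(x)+\sum_{b\in\mathcal W}\psi(\langle b,x\rangle-\theta_b),\qquad f_0(x)=\psi(\langle u,x\rangle)+\psi(-\langle u,x\rangle)-\tau\langle w,x\rangle .\tag{14}$$
We call the vectors $b\in\mathcal W$ *walls*.

The *queries* of step $k$ are $y_{k-1}$ and $x_k$. Their *scaled* coordinates are their coordinates multiplied by $A_k$. Each wall is declared *on* at certain queries and is *off* at all others. The *prescribed run* is the recursion (3), with the gradient at a query $q$ replaced by $\nabla f_0(q)$ plus the walls that are on at $q$.

A wall $b$ is *separated* if
$$\langle b,q\rangle\ge\langle b,q'\rangle+\tau$$
whenever $b$ is on at $q$, and $q'$ is the origin or a query where $b$ is off. If all walls are separated, take $\theta_b=\max_{q'}\langle b,q'\rangle\ge0$. Then (14) has exactly the prescribed gradients. By induction, the prescribed run is the run of ExtraFW on $f$.

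All runs stop before step $2N$. No wall involves $w$, so the $w$-component of both $P_k$ and $\hat P_k$ is $-\tau(A_k-1)$. For $k\ge1$ this is nonzero, and $\tau A_k\le a_k$. In particular,
$$v_k=-P_k/\|P_k\|,\qquad\hat v_k=-\hat P_k/\|\hat P_k\|.$$
If a query of step $k$ has scaled $u$-coordinate of modulus at least $a_k$, the $u$-derivative of $f_0$ there is the sign of that coordinate. Write
$$z_k=A_k\langle u,x_k\rangle,\qquad\sigma_k=\langle u,P_k\rangle .$$

We construct steps $t_1<t_2<\cdots$, called *turns*. At $t=t_j$, after replacing $u$ by $-u$ if necessary, the following will hold.

- **(T1)** $P_t=\sigma_tu-\gamma e_j-\tau(A_t-1)w$, with $|\sigma_t|\le2a_t$ and $0<\gamma\le Ba_t$.
- **(T2)** The amplitude $U_j:=z_t$ lies in $[t^{3/2},t^{8/5}]$.
- **(T3)** $\langle e_j,x_t\rangle\ge0$, and $\langle e_j,y_t\rangle\ge\langle e_j,q\rangle+\frac1{Bt}$ for every query $q$ of steps $1,\dots,t$.

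No wall used up to step $t_j$ involves $p_j$, $e_{j+1}$ or any later basis vector. These coordinates therefore vanish at all queries up to and including $y_{t_j}$.

### B.2 The First Turn

Let $M=B^{6/5}$ and $x_0=(3u+4e_0)/5$. Use two initial walls:

- $b'=M(2e_0+e_1)$, on only at $y_0=x_0$;
- $b''=-(Bu+Me_1)/2$, on only at $x_1$.

Then $\hat v_1=-(2e_0+e_1)/\sqrt5+o(1)$. Hence $z_1=3/5+o(1)$, $\langle e_0,x_1\rangle<0$ and $\langle e_1,x_1\rangle\in[-0.3,-0.29]$. Also $\sigma_1=2-B$.

While $\sigma$ is negative, the scaled $u$-coordinates of the queries stay above $1/2$. As long as $A_k\le2B$, the $u$-derivative of $f_0$ is then $1$, because $N$ is large. Thus
$$P_k=(A_k-1-B)u-Me_1-\tau(A_k-1)w,\qquad\hat P_k=P_k\ \text{ for }k\ge2 .$$
Let $t=t_1$ be the first $k$ with $|\sigma_k|\le2a_k$. Then $\sigma_t<0$ and $t=(1+o(1))\sqrt{2B}$, so (T1) holds with $\gamma=M$. Moreover,
$$z_t=z_1+\sum_{k=2}^t\frac{a_k|\sigma_k|}{\|P_k\|}=(1+o(1))\frac{B^2}{2M}=\big(\tfrac12+o(1)\big)B^{4/5},$$
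which gives (T2).

For $2\le k\le t$ we have $|\sigma_{k-1}|=|\sigma_k|+a_k$ and $\tau A_k\le a_k$, so $\|P_k\|\le\|P_{k-1}\|$. Therefore $m_k:=\langle e_1,v_k\rangle=1-o(1)$ is nondecreasing. The coordinate $\langle e_1,x_k\rangle$ is a weighted average of the negative number $\langle e_1,x_1\rangle$, with weight $3/A_k$, and of $m_2,\dots,m_k$. It is thus nondecreasing and at most $(1-3/A_k)m_k$. Also $0<\langle e_1,y_{k-1}\rangle\le\langle e_1,x_k\rangle$ for $2\le k\le t$. Finally,
$$\langle e_1,y_t-x_t\rangle\ge3\delta_tm_t/A_t\ge1/(Bt).$$
This proves (T3). We also record that $A_t\langle e_1,x_t\rangle=(1+o(1))B$.

### B.3 The Stall

Suppose that $t=t_j$ is a turn. Abbreviate $a=a_t$, $U=U_j$, $e=e_j$, $p=p_j$ and $e'=e_{j+1}$. Choose a length $\ell=\ell_j\in\{n,2n\}$ and put $r=t+\ell$. Use three new walls:

- $b_1=K^2e+Kp$, on only at $y_t$;
- $b_2=-K^2p-e'$, on only at $x_{t+1}$;
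- $b_3=(\gamma e+a_{t+1}K^2p)/(a_{r-2}+a_{r-1})$, on at the four queries of steps $r-2$ and $r-1$, and at $y_{r-1}$.

Since $na=o(U)$, the $u$-derivative of $f_0$ is $1$ throughout steps $t+1,\dots,r$. The projections of $\hat P_k$ and $P_k$ onto $\mathrm{span}\{e,p\}$ are exactly as follows.

| Step $k$ | Projection of $\hat P_k$ | Projection of $P_k$ |
|---|---|---|
| $t+1$ | $a_{t+1}b_1-\gamma e$ | $-(a_{r-2}+a_{r-1})b_3$ |
| $t+2,\dots,r-3$ | $-(a_{r-2}+a_{r-1})b_3$ | $-(a_{r-2}+a_{r-1})b_3$ |
| $r-2$ | $-a_{r-1}b_3$ | $-a_{r-1}b_3$ |
| $r-1$ | $0$ | $0$ |
| $r$ | $a_rb_3$ | $0$ |

The remaining components have norm $\mathcal O(na)$. Up to errors $\mathcal O_B(K^{-2})$, we therefore have
$$\hat v_{t+1}=-e-p/K,\qquad v_{k-1}=\hat v_k=p\quad(t+2\le k\le r-2),\qquad\hat v_r=-p.\tag{15}$$
The vectors $\hat v_{r-1}$, $v_{r-1}$, $v_r$ and all later LMO outputs are orthogonal to $e$ and $p$, since no later wall involves these directions.

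Only $\hat v_{r-1}$ has a $u$-component larger than $\mathcal O_B(K^{-2})$. Hence
$$z_r=U+\mathcal O(a),\qquad\sigma_r=(\ell+\mathcal O(1))a,\qquad P_r=\sigma_ru-a_{t+1}e'-\tau(A_r-1)w.\tag{16}$$

### B.4 The Swing

After step $r$, no wall is on through the next turn $t'=t_{j+1}$. We define $t'$ as the first $k>r$ with $|\sigma_k|\le2a_k$. The argument below reaches $t'$ while $A_k\le A_t+3U$. In this range, $a_k=(1+o(1))a$ by (T2).

For $r<k\le t'$ we have $\sigma_{k-1}>2a_{k-1}$, since $\sigma$ changes by at most $a_k$ in step $k$. So the $u$-component of $\hat P_k$ is at least $\sigma_{k-1}/3$, while its other components have norm at most $2a$. Thus $v_{k-1}$ and $\hat v_k$ have negative $u$-components, and
$$\langle u,\hat v_k\rangle=-1+\mathcal O(a^2/\sigma_{k-1}^2),\qquad0\le\langle e',\hat v_k\rangle=\mathcal O(a/\sigma_{k-1}).\tag{17}$$
The swing has three phases.

1. While $A_k-A_r\le z_r-2a$, both queries have scaled $u$-coordinate at least $2a$. So $\sigma$ increases by $a_k$ in step $k$, and the errors $\mathcal O(a^2/\sigma_{k-1}^2)$ sum to $\mathcal O(1)$. This phase ends with $z=\mathcal O(a)$ and $\sigma=U+\ell a+\mathcal O(a)$.
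2. After $\mathcal O(1)$ further steps, $z\le-2a$. Both $z$ and $\sigma$ have changed by $\mathcal O(a)$.
3. From then on, both queries have scaled $u$-coordinate at most $-2a$. So $\hat P_k=P_k$, and $\sigma$ decreases by $a_k$ in step $k$ until $t'$. The errors again sum to $\mathcal O(1)$.

Adding up the stall and the three phases, with $U_{j+1}=-z_{t'}$, gives
$$U_{j+1}=U_j+(\ell_j+\mathcal O(1))a_{t_j},\qquad A_{t_{j+1}}-A_{t_j}=2U_{j+1}+\mathcal O(a_{t_j}).\tag{18}$$

*Verification of (T1).* It holds at $t'$ with $\gamma=a_{t+1}$.

*Verification of (T2).* By (18), $t'-t=(2+o(1))U/t$ and $ntU\le U_{j+1}^2-U^2\le5ntU$. On the other hand,
$$t'^3-t^3=(6+o(1))tU\le ntU,\qquad t'^{16/5}-t^{16/5}\ge6t^{6/5}U\ge5ntU .$$
So both bounds on the amplitude propagate.

*Verification of (T3).* We first show that $\|P_k\|\ge\|P_{t'}\|$ for $t<k<t'$. For $k\le r-2$, this holds because $\|P_k\|\ge K^2a/3$. For $k\ge r-1$, we have $\sigma_k\ge\sigma_{t'}+a_{t'}$ with $\sigma_{t'}>0$. The $e'$-components agree, and the $w$-component of $P_{t'}$ has modulus at most $a_{t'}$, so the inequality holds again. It follows that
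$$\langle e',v_k\rangle\le\langle e',v_{t'}\rangle=\langle e',\hat v_{t'}\rangle\quad(k<t'),\qquad\langle e',v_{t'}\rangle\ge\tfrac13 .$$
Hence every query up to step $t'$ has scaled $e'$-coordinate in $[0,\zeta']$, where $\zeta'=A_{t'}\langle e',x_{t'}\rangle$. Summing (17) gives $\zeta'=\mathcal O(a(n+\ln t))$. The $e'$-coordinate vanishes up to step $t$, so every such query $q$ satisfies
$$\langle e',y_{t'}-q\rangle\ge\frac{\zeta'+a/3}{A_{t'+1}}-\frac{\zeta'}{A_t}=\frac{a}{A_{t'+1}}\Big(\frac13-\mathcal O\big((n+\ln t)\,t^{-2/5}\big)\Big)\ge\frac1{Bt'} .$$
Here we used $A_{t'+1}-A_t=\mathcal O(t^{8/5})$. This completes the induction.

### B.5 All Walls Are Separated

Consider the stall at $t=t_j$, and let $\zeta=A_t\langle e,x_t\rangle\ge0$. The relations (15) and the sentence following them imply three facts.

**(i)** Every query after $y_t$ has scaled $e$-coordinate in $[\zeta-2a,\zeta]$. With (T3), the origin and every query other than $y_t$ have $e$-coordinate at most $\langle e,y_t\rangle-1/(Bt)$.

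**(ii)** The $p$-coordinate of $x_{t+1}$ is at most $-1/(2Kt)$. At the five queries where $b_3$ is on, it equals $(2\ell-6+o(1))/t$. At all other queries it lies in $[0,(2\ell-8+o(1))/t]$.

**(iii)** The $e'$-coordinate of $x_{t+1}$ is $0$, and that of every query is at least $-4/t$. Indeed, it is nonnegative up to $y_{t'}$. Afterwards it is at least $-2a_{t'}/A_{t'}$, by (i) applied to the next stall.

These facts bound the separation margins from below.

- For $b_1$, (i) and (ii) give a margin of at least $(K^2/B-4nK)/t$.
- For $b_2$, (ii) and (iii) give a margin of at least $(K/2-4)/t$.
- The wall $b_3$ has $p$-component at least $K^2/3$ and $e$-component in $[0,B]$. The queries where it is on lie within $\mathcal O(n/t)$ of $y_t$. So (i) and (ii) give a margin of at least $(K^2/3-\mathcal O(nB))/t$.

For large $K$, each margin exceeds $1/t\ge\tau$.

It remains to treat the initial walls. Every query other than $y_0$ has negative $e_0$-coordinate. Hence $\langle b',\cdot\rangle\le M$ where $b'$ is off, whereas $\langle b',y_0\rangle=8M/5$. By Section B.2 and (i), every query other than $x_1$ has nonnegative $e_1$-coordinate. Hence $\langle b'',\cdot\rangle\le B/2$ where $b''$ is off, whereas $\langle b'',x_1\rangle\ge(0.29M-B)/2$. Both upper bounds also hold at the origin, so both walls are separated.

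### B.6 Proof of Theorem 3

Step $N$ might fall near the bottom of a swing. We construct two runs that are out of phase, so that this cannot happen in both.

Run I uses $\ell_j=n$ throughout. Let $J$ be its last turn with $t_J\le N$, and put $U=U_J$. By (T2) and (18), $t_J=(1-o(1))N$ and $N^{3/2}/2\le U\le N^{8/5}$. Let
$$m=\big\lfloor\sqrt{U/(nN)}\big\rfloor .$$
Then $m\to\infty$ with $N$, while $mU=\mathcal O(N^{19/10})$ and $nmN=o(U)$. The amplitudes increase with $j$. So (18) shows that $J>m$, and that turns $J-m,\dots,J+1$ occur at steps $(1+o(1))N$.

Run II uses $\ell_j=n$ for $j<J-m$ and $\ell_j=2n$ afterwards. Mark its quantities with bars. By (18), its turns $J-m,\dots,J$ also occur at steps $(1+o(1))N$. Moreover, $\bar U_{J-m+i}-U_{J-m+i}=(n+\mathcal O(1))iN$ for $1\le i\le m$. Summing the second relation in (18) gives, for large $n$,
$$A_{\bar t_J}-A_{t_J}=(n+\mathcal O(1))m^2N\in[0.9U,\,1.1U].$$
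Stop each run at its first turn that has index at least $J$ and occurs after step $N$. This happens before step $2N$.

We have $A_{t_J}\le A_N<A_{t_{J+1}}\le A_{t_J}+2.1U$. So $A_N$ lies within $0.6U$ of one of $A_{t_J}$, $A_{\bar t_J}$ and $A_{t_{J+1}}$. At each of these three turns, the corresponding run has $|z|\ge U$. Since $|z_k-z_{k'}|\le|A_k-A_{k'}|$, one of the two runs has $|z_N|\ge0.4U$. For that run,
$$|\langle u,x_N\rangle|\ge0.3N^{-1/2}.$$

Let $f$ be the function (14) for this run. On the unit ball, $f\ge-\tau=f(w)$. So $x^*=w$ and $\nabla f(x^*)=-\tau w$. Moreover,
$$f(x_N)-f(x^*)\ge|\langle u,x_N\rangle|-\tau/2\ge\tfrac14N^{-1/2}.$$

Now regard $n,B,K$ as fixed. Each wall has norm at most $2K^2$, and each coordinate occurs in at most four walls. Hence $\sum_b\langle b,x\rangle^2\le16K^4\|x\|^2$. It follows that $f$ is $L$-smooth on $\mathbb R^d$ with $L=(1+16K^4)/\tau=\Theta(N)$. Only $b'$ is on at $x_0$, so $h_0=\mathcal O(1)\le L$. Finally, $t_{j+1}-t_j\ge\sqrt{t_j}$, so there are $\mathcal O(\sqrt N)$ turns and coordinates. ∎

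### B.7 Proof of Proposition 1

With $\psi$ and $\tau$ as above, take $f(\alpha,\beta)=\psi(\alpha)+\psi(-\alpha)-\beta$, so that $L=2N$. Start at $x_0=(1,0)$. By induction, the gradient at $x_k$ is $((-1)^k,-1)$ for $k<N$, and
$$x_k=\frac1{\sqrt2}\Big((-1)^k\frac{2\lceil k/2\rceil}{k(k+1)},\;1\Big)\qquad(1\le k\le N).$$
Indeed, for $k<N$ the first coordinate has modulus at least $1/(\sqrt2(k+1))\ge\tau$. The minimum of $f$ on the disc is $-1$. So the error at step $N$ is at least $1-1/\sqrt2\ge L/(7N)$. ∎

## C Proof of Theorem 4

Again let $L=\rho=1$. For $\delta_k=3/(k+4)$, the weights satisfy
$$A_k=\tfrac16(k+1)(k+2)(k+3),\qquad\beta_k\le\tfrac32(k+1),\qquad\beta_k\delta_{k-1}=a_k\delta_{k-1}^2\le\tfrac92 .$$
Now call $k$ low if $\|P_k\|_*\le3(k+2)$. The proofs of Lemma 1(a) and 1(b) apply with $\tilde x_k$ in place of $x_k$. Thus $\varepsilon_k=\mathcal O(k)$, and $\varepsilon_k=0$ unless $k-1$ or $k$ is low. By convexity, an accepted step does not increase $f$, so $h_k$ is nonincreasing.

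**One-step inequalities.** Let $V_k=\langle P_k,x_k-x^*\rangle$. We claim that for all $u\in\mathcal X$,
$$H_k(u)\le H_{k-1}(u)+\varepsilon_k+9,\tag{19}$$
$$V_k-V_{k-1}\ge a_kh_k-\delta_{k-1}\Delta(P_{k-1},x_{k-1})-27.\tag{20}$$
For an accepted step, these follow from Lemma 1 and (6).

For a rejected step, write $\nabla=\nabla f(\tilde x_k)$ and $\delta=\delta_{k-1}$. Then $x_k=x_{k-1}$ and $\langle\nabla,\tilde x_k-x_{k-1}\rangle>0$. Smoothness gives $f(x_k)\le f(\tilde x_k)+2\delta^2$. Also $\langle\nabla,\hat v_k-\tilde x_k\rangle>0$, because $\hat v_k-\tilde x_k$ is a positive multiple of $\tilde x_k-x_{k-1}$. Hence
$$a_k\big(f(x_k)-f(u)\big)\le a_k\langle\nabla,\tilde x_k-u\rangle+9\le\langle P_k-P_{k-1},\hat v_k-u\rangle+9,$$
and (19) follows as in Section A.1. For (20),
$$\begin{aligned}V_k-V_{k-1}&=a_k\langle\nabla,\tilde x_k-x^*\rangle-\delta\langle P_k-P_{k-1},\hat v_k-x_{k-1}\rangle\\&\ge a_kh_k-9-\delta\Delta(P_k,\hat v_k)-\delta\Delta(P_{k-1},x_{k-1}),\end{aligned}$$
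and $\delta\Delta(P_k,\hat v_k)\le4\beta_k\delta\le18$. This proves the claim.

Suppose that $s\le k$ is low and that no low index lies strictly between $s$ and $k$. At most two of $\varepsilon_{s+1},\dots,\varepsilon_k$ are then nonzero, so (19) gives
$$H_k(u)\le A_s\big(f(x_s)-f(u)\big)+\mathcal O(k)\qquad\forall u\in\mathcal X.\tag{21}$$
Put $E_k=A_kh_k$. By (21) with $u=x^*$, it suffices to prove that $E_t\le h_0+C't$ at every low index $t$, for a numerical constant $C'$.

**Induction over low indices.** The bound holds at $t=0$. Let $t\ge1$ be low, and let $s\le t$ be the first low index with $h_s\le\frac32h_t$.

For $s\le k\le t$, apply (21) with $u=x_k$, starting from the last low index not after $k$. Monotonicity of $h$ gives
$$\Delta(P_k,x_k)\le\tfrac12A_kh_t+\mathcal O(k).$$
By (20), $V_k-V_{k-1}\ge\frac12a_kh_t-\mathcal O(1)$ for $s<k\le t$. Both $|V_s|$ and $|V_t|$ are $\mathcal O(t)$, so summation yields $(A_t-A_s)h_t=\mathcal O(t)$. Therefore
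$$E_t\le E_s+\mathcal O(t).$$
If $s=0$, this is the desired bound.

Otherwise, let $t^-$ be the last low index before $s$. Then $h_{t^-}>\frac32h_t$. By (21), $E_t\le E_{t^-}+C_1t$ for a numerical constant $C_1$. There are two cases.

- If $t^-\ge0.9t$, then $A_t/A_{t^-}\le(10/9)^3<\frac32$. So $E_t\le E_{t^-}\le h_0+C't$.
- If $t^-<0.9t$, then $E_t\le h_0+0.9C't+C_1t$, which is at most $h_0+C't$ once $C'\ge10C_1$.

This completes the induction. Hence $E_k\le h_0+\mathcal O(k)$ for all $k$, and dividing by $A_k\ge k^3/6$ proves the theorem. ∎
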